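\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ow}{\mathrm{ow}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{Minimax Estimation of Graph Root Distributions and Graphons under Wasserstein and Cut Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the latent distribution of an exchangeable random graph can be recovered from one network with $n$ nodes and known degree parameter $\Delta$. For graphons of fixed rank $d\ge3$ whose nonzero eigenvalues exceed a small constant in absolute value, we find the minimax rate in Wasserstein and cut distances for every $\Delta$ above a constant. It equals $\log\log n/\log n$ at bounded degree, passes through $(\Delta\log n)^{-1/2}$, and reaches $n^{-1/d}$ at $\Delta=n^{2/d}$. In sparse networks the latent distribution can therefore be estimated more accurately than the latent positions. For graphons whose eigenvalues lie below a regular summable envelope, including polynomial and exponential decay, we find the minimax rates in Wasserstein, cut and $L_2$ distances for all $\Delta\ge1$. These rates need no eigengap or smoothness condition and are attained without knowing the envelope.
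\end{abstract}

\section{Introduction}
Let $\Omega$ be a standard probability space and $G:\Omega^2\to[0,1]$ a symmetric measurable function, called a \emph{graphon}. Draw $U_1,\dots,U_n$ independently from $\Omega$, and given these, generate independent edges
\[
A_{ii'}=A_{i'i}\sim{\rm Bernoulli}\big(\rho\,G(U_i,U_{i'})\big),\qquad i<i'.
\]
Only the adjacency matrix $A$ is observed. Throughout, $n\ge2$, $\rho$ is known, and the \emph{degree parameter} $\Delta=n\rho$ lies in $[1,n]$.

Let $\lambda_j$ be the eigenvalues of the integral operator of $G$, ordered by decreasing absolute value, with orthonormal eigenfunctions $\phi_j$. If $\sum_j|\lambda_j|<\infty$, each node has a \emph{latent position}
\[
z(u)=\Big(\big(|\lambda_j|^{1/2}\phi_j(u)\big)_{\lambda_j>0},\ \big(|\lambda_j|^{1/2}\phi_j(u)\big)_{\lambda_j<0}\Big)\in\mathcal H\oplus\mathcal H,
\]
where $\mathcal H$ is the space of square-summable sequences. Then $G(u,u')=\langle z(u),Jz(u')\rangle$ almost everywhere, with $J=I\oplus(-I)$. The law $\mu_G$ of $z(U_1)$ is the \emph{graph root distribution} of Lei \cite{Lei21}. It is defined up to orthogonal maps of the two components, so it is compared in the \emph{orthogonal Wasserstein distance}
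\[
\delta_\ow(\mu,\mu')=\inf_{Q_+,Q_-\text{ orthogonal}}W_1\big(\mu,(Q_+\oplus Q_-)_\#\mu'\big).
\]

Recovering $\mu_G$ from $A$ is one of the two problems that motivate the study of empirical measures in functional spaces in \cite{Lei20}. The program described there is to estimate the latent positions, to use their empirical measure as an estimate of $\mu_G$, and to deduce a bound on the cut distance between graphons. It was carried out in \cite{Lei21} under polynomial eigenvalue decay, eigengap and moment conditions. The lower bounds in \cite{Lei20} concern the empirical measure of a directly observed sample, and do not say what can be achieved from a network.

In this paper we find the minimax rates of the network problem, in finite and in infinite rank. Under regular spectral decay, the program is optimal for $\delta_\ow$, but its bound on the cut distance is far from optimal. In finite rank, one can beat the accuracy of the individual positions by deconvolving the edge noise.

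\subsection{Motivating examples.}
\textit{Example 1. Random dot product graphs.} Graphons of finite rank correspond to generalized random dot product graphs \cite{RCTP}, which include block models and their mixed membership and degree corrected versions. Inference usually starts from a spectral embedding. The edges at a node locate it only to accuracy $\Delta^{-1/2}$, so bounds obtained by matching nodes to their estimated positions do not vanish at bounded degree. Abbe, Li and Sly \cite{ALS} showed that consistent estimation of the graphon is nevertheless possible at bounded degree, for its part above the Kesten--Stigum threshold. We know of no earlier result giving the optimal rate there, or its dependence on $\Delta$.

\textit{Example 2. Estimating a graph limit.} A sample of $n$ nodes determines a dense graphon within $O((\log n)^{-1/2})$ in cut distance \cite{BCLSV}. Klopp and Verzelen \cite{KV} showed that this is minimax over all graphons, and found the rates for step graphons. For $L_2$ loss, step and H\"older classes are studied in \cite{GLZ,KTV}. Under eigenvalue decay alone, spectral thresholding \cite{Chatterjee} has been analyzed in \cite{Xu}, with nearly matching lower bounds in \cite{ChenLei}; see also \cite{KN}. The results of \cite{Xu,ChenLei} concern the matrix $(G(U_i,U_{i'}))$. Statements about the population require $G$ itself, and we shall see that its rates are very different.

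\subsection{Overview of results.}
In Section \ref{sec:general} we bound separately the error from sampling the nodes and the error from sampling the edges, in terms of the spectrum only.

In Section \ref{sec:finite} we consider a fixed rank $d\ge3$, with nonzero eigenvalues at least a small constant $\kappa$ in absolute value. For $\Delta\ge\Delta_0(d,\kappa)$, the minimax rate in both the Wasserstein and the cut distance is (Theorem \ref{thm:finite})
\begin{equation}\label{eq:psi}
\psi_d(n,\Delta)=\begin{cases}
\log(e\Delta^{-1}\log n)/\log n,&\Delta\le\log n,\\[2pt]
\big[\Delta\log(en\Delta^{-d/2})\big]^{-1/2},&\log n<\Delta<n^{2/d},\\[2pt]
n^{-1/d},&\Delta\ge n^{2/d}.
\end{cases}
\end{equation}

In Section \ref{sec:infinite} we assume only $|\lambda_j|\le\tau_j$ for a regular summable sequence $\tau$ (Theorem \ref{thm:infinite}). For $\tau_j=j^{-\alpha}$ with $\alpha>1$, the minimax rates in the Wasserstein and cut distances are respectively
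\[
(\log n)^{-\frac{\alpha-1}{2}}+\Delta^{-\frac{\alpha-1}{4\alpha}}
\qquad\text{and}\qquad(\log n)^{-\alpha}+\Delta^{-\frac12}.
\]

\paragraph{Notation.}
For a symmetric kernel $F$, $\|F\|_\square=\sup_{|f|,|g|\le1}|\iint F(u,u')f(u)g(u')|$. This is within a factor $4$ of the usual cut norm.\\
$\delta_\square(F,F')$ and $\delta_2(F,F')$ are the infima of $\|F-F'\|_\square$ and $\|F-F'\|_2$ over couplings of the two underlying spaces. All three distances satisfy the triangle inequality.\\
An $n\times n$ matrix is viewed as a kernel on $\{1,\dots,n\}$ with the uniform measure. Its usual matrix norms are $\|\cdot\|_\op$ and $\|\cdot\|_F$.\\
$G_n$ is the matrix $(G(U_i,U_{i'}))$ with zero diagonal, and $\hat\mu$ is the empirical measure of the $z_i=z(U_i)$.\\
$R_\square(\mathcal G)$, $R_2(\mathcal G)$, $R_\ow(\mathcal G)$ are the minimax expected losses over $G\in\mathcal G$, for estimators based on $A$.\\
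$C$ and $c$ are positive constants that may change from line to line. They are universal in Section \ref{sec:general} unless subscripted, and may depend on the parameters of the class afterwards.

\section{A general upper bound}\label{sec:general}
For a sequence $b$ and $s\in\{1/2,1\}$, define
\[
\mathcal N(b,\epsilon)=\prod_{j:|b_j|>\epsilon}\frac{46|b_j|}{\epsilon},\qquad
\Psi_s(b,\eta)=\Big[\sum_j(|b_j|\wedge\eta)^{2s}\Big]^{1/2}.
\]

\subsection{Partition and the sampling of nodes.}
The Wasserstein distance is sensitive to the total error of a discretization. The cut distance is sensitive only to the largest error in a single direction. The following partition controls both.

\begin{lemma}\label{lem:partition}
Let $\phi_1,\dots,\phi_k$ be orthonormal with $\sum_j\phi_j^2\le M$, and let $b_1,\dots,b_k>\epsilon>0$. There is a partition of $\Omega\times[0,1]$ into at most $(2+\log_2M)\,\mathcal N(b,\epsilon)$ classes whose conditional expectation operator $\Pi$ satisfies
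\[
\Big\|(I-\Pi)\sum_j\theta_jb_j\phi_j\Big\|_2\le2\epsilon\|\theta\|\quad\text{for all }\theta\in\R^k.
\]
\end{lemma}

Partitioning by the values of eigenfunctions is a known route to regularity lemmas \cite{Szegedy}. Here we round the values at random, so that the errors in different coordinates are uncorrelated. Large values are handled by dyadic layers, as in \cite{FG,Lei20}.

\begin{theorem}\label{thm:nodes}
Let $G$ be any graphon and $\epsilon\in(0,1)$. If $n\ge\epsilon^{-5}\mathcal N(\lambda,\epsilon)$, then
\[
\E\delta_\square(G_n,G)\le C\epsilon,\qquad \E\delta_2(G_n,G)\le C\big[\Psi_1(\lambda,\epsilon)+\epsilon\big].
\]
If $\sum_j|\lambda_j|\le\Lambda$ and $n\ge\epsilon^{-5}\mathcal N(|\lambda|^{1/2},\epsilon)$, then
\[
\E W_1(\hat\mu,\mu_G)\le C\big[\Psi_{1/2}(\lambda,\epsilon^2)+\epsilon\sqrt\Lambda\big].
\]
\end{theorem}

\begin{remark}
Since $\sum_j\lambda_j^2\le1$, we always have $\log\mathcal N(\lambda,\epsilon)\le C\epsilon^{-2}$, which recovers the rate of \cite{BCLSV}. By dominated convergence $\log\mathcal N(\lambda,\epsilon)=o(\epsilon^{-2})$, so the rate is $o((\log n)^{-1/2})$ for each fixed graphon.
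\end{remark}

\subsection{Spectral embedding and the sampling of edges.}
Delete all edges at nodes of degree above $20\Delta$, and let $\hat P$ be the resulting adjacency matrix divided by $\Delta$. For a large universal constant $C_0$, put
\[
\eta_0=C_0(\Delta^{-1/2}+n^{-1/24}),\qquad f_s(x)=x^s\mathbf 1(x>\eta_0).
\]
Functions act on symmetric matrices through their eigenvalues. Let $\tilde G$ be $n[f_1(\hat P)-f_1(-\hat P)]$ with entries clipped to $[0,1]$. Let $\tilde\mu$ be the empirical measure of the rows of $\sqrt n\,[f_{1/2}(\hat P),f_{1/2}(-\hat P)]$, replaced by the point mass at $0$ if its second moment exceeds $4/\eta_0$. These are trimmed versions of the estimators of \cite{Chatterjee} and \cite{Lei21}.

\begin{theorem}\label{thm:edges}
For any graphon, $\E\delta_\square(A/\rho,G_n)\le C\Delta^{-1/2}$. If $\sum_j|\lambda_j|\le\Lambda$, then
\[
\E\delta_2(\tilde G,G_n)\le C_\Lambda\big[\Psi_1(\lambda,\eta_0)+n^{-1/24}\big],\qquad
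\E\delta_\ow(\tilde\mu,\hat\mu)\le C_\Lambda\big[\Psi_{1/2}(\lambda,\eta_0)+n^{-1/24}\big].
\]
\end{theorem}

The first bound is known \cite{KV}, and the second is close to that of \cite{Xu}. The third needs no eigengap because it compares square roots of matrices, and never individual eigenvectors.

\section{Finite rank: optimal dependence on the degree}\label{sec:finite}
Let $\mathcal G_{d,\kappa}$ be the class of graphons with exactly $d$ nonzero eigenvalues, all at least $\kappa$ in absolute value. Their signs and multiplicities are arbitrary.

\begin{theorem}\label{thm:finite}
Let $d\ge3$ and $0<\kappa\le20^{-d}$. There are constants $\Delta_0,c,C$ depending only on $(d,\kappa)$ such that, for $\Delta_0\le\Delta\le n$ and $R\in\{R_\ow,R_\square\}$,
\[
c\,\psi_d(n,\Delta)\le R(\mathcal G_{d,\kappa})\le C\,\psi_d(n,\Delta).
\]
If $\Delta\le(10\kappa)^{-2}$, neither risk tends to zero as $n\to\infty$.
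\end{theorem}

\begin{remark}
The ratio of $\psi_d$ to $\Delta^{-1/2}$ tends to zero whenever $\Delta=o(n^{2/d})$. For $\log n\le\Delta\le n^{1/d}$ it is of order $(\log n)^{-1/2}$. For $\Delta\ge n^{2/d}$, the rate is that of the empirical measure of the unobserved positions.
\end{remark}

\begin{remark}
We do not identify the smallest $\Delta_0$, whereas the consistency result of \cite{ALS} reaches the Kesten--Stigum threshold. We also do not treat $d\le2$, and our estimator for this theorem uses an exhaustive search.
\end{remark}

The upper bound is proved in Appendix \ref{app:upper}. It has two main ingredients.

\textit{Reference sets.} In one half of the network we choose $d$ disjoint sets of nodes. For a node $i$ in the other half, the numbers of neighbors in these sets have mean $\Delta Mz_i$, for one matrix $M$ common to all nodes. Errors made in choosing the sets change $M$, but they do not affect this linear relation. It is enough for $M$ to be well conditioned, and a constant degree ensures that. Afterwards $M$ can be undone, up to the unidentifiable orthogonal maps, with error $n^{-1/2}$.

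\textit{Deconvolution.} The neighbor counts nearly follow a multivariate Poisson mixture whose mixing law is that of $Mz_i$. We estimate its Fourier coefficients up to frequency of order $1/\psi_d$. Logarithmic gains of this kind, and lower bounds by moment matching, are known for one-dimensional binomial and Poisson mixtures \cite{HJW,VKVK,MKVSH}. Moments of degrees were used for network models in \cite{BCL}.

\section{Infinite rank}\label{sec:infinite}
Let $\mathcal G(\tau)$ be the class of graphons with $|\lambda_j|\le\tau_j$ for all $j$. We call $\tau$ \emph{regular} with constant $B\ge1$ if
\[
\tau_1=1,\qquad \tau_j/B\le\tau_{j+1}\le\tau_j,\qquad\sum_{l>j}\tau_l\le Bj\tau_j\quad\text{for all }j.
\]
Define $\varepsilon_n$ by $\sum_j\log_+(\tau_j/\varepsilon_n)=\log n$. Writing $k(\eta)=\#\{j:\tau_j\ge\eta\}$, regularity gives
\begin{equation}\label{eq:Psi}
\Psi_s(\tau,\eta)\asymp\eta^s\sqrt{k(\eta)},\qquad0<\eta\le1.
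\end{equation}

\begin{theorem}\label{thm:infinite}
If $\tau$ is regular, then for all $n\ge2$ and $1\le\Delta\le n$, with constants depending only on $B$,
\begin{align*}
R_\square(\mathcal G(\tau))&\asymp\varepsilon_n\vee\Delta^{-1/2},\\
R_2(\mathcal G(\tau))&\asymp\Psi_1(\tau,\varepsilon_n\vee\Delta^{-1/2}),\\
R_\ow(\mathcal G(\tau))&\asymp\Psi_{1/2}(\tau,\varepsilon_{n^2}\vee\Delta^{-1/2}).
\end{align*}
These rates are attained by $A/\rho$, $\tilde G$ and $\tilde\mu$ respectively, none of which depends on $\tau$.
\end{theorem}

The level $\Delta^{-1/2}$ is the order of the Kesten--Stigum threshold. Our lower bound at this level is a second moment calculation in the spirit of \cite{MNS}. A comparison with a constant graphon would not suffice, because many small eigenvalues together can be detected from cycle counts. We compare two graphons with the \emph{same} spectrum, for which the cycles cancel exactly.

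\subsection{Polynomial decay.}
For $\tau_j=j^{-\alpha}$ we have $k(\eta)\asymp\eta^{-1/\alpha}$, and $\varepsilon_n\asymp(\log n)^{-\alpha}$ by Stirling's formula.

\begin{corollary}
For $\tau_j=j^{-\alpha}$ with $\alpha>1$, and constants depending on $\alpha$,
\begin{gather*}
R_\square\asymp(\log n)^{-\alpha}+\Delta^{-\frac12},\qquad
R_2\asymp(\log n)^{-\frac{2\alpha-1}2}+\Delta^{-\frac{2\alpha-1}{4\alpha}},\\
R_\ow\asymp(\log n)^{-\frac{\alpha-1}2}+\Delta^{-\frac{\alpha-1}{4\alpha}}.
\end{gather*}
\end{corollary}

Thus a degree of order $(\log n)^{2\alpha}$ already gives the same rates as a dense graph. Also, bounding the cut distance by the Wasserstein distance loses more than half of the exponent.

\subsection{Exponential decay.}
For $\tau_j=\gamma^{1-j}$ we have $k(\eta)\asymp\log(2/\eta)$ and $\log(1/\varepsilon_n)=\sqrt{2\log\gamma\log n}+O(1)$.

\begin{corollary}
For $\tau_j=\gamma^{1-j}$ with $\gamma>1$, and constants depending on $\gamma$,
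\begin{align*}
R_\square&\asymp e^{-\sqrt{2\log\gamma\log n}}+\Delta^{-1/2},\\
R_2&\asymp(\log n)^{1/4}e^{-\sqrt{2\log\gamma\log n}}+\Delta^{-1/2}\sqrt{\log(2\Delta)},\\
R_\ow&\asymp(\log n)^{1/4}e^{-\sqrt{\log\gamma\log n}}+\Delta^{-1/4}\sqrt{\log(2\Delta)}.
\end{align*}
\end{corollary}

\appendix
\section{Additional background for random graphs}
By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\sum_j\lambda_j^2\phi_j(u)^2\le\int G(u,\cdot)^2\le1\quad\text{almost everywhere.}
\end{equation}
If $F,F'$ denote the kernel $\langle x,Jy\rangle$ under $\mu,\mu'$, the Cauchy--Schwarz inequality gives \cite{Lei21}
\begin{equation}\label{eq:lei}
\delta_\square(F,F')\le(\E_\mu\|x\|+\E_{\mu'}\|x\|)\,\delta_\ow(\mu,\mu').
\end{equation}
The first sampling lemma \cite{BCLSV}, \cite[Lemma 10.6]{Lovasz} gives, for a kernel with $|F|\le1$ and its sample matrix $F_n$,
\begin{equation}\label{eq:first}
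\E\|F_n\|_\square\le C(\|F\|_\square+n^{-1/4}).
\end{equation}
Bernstein's inequality and a union bound over pairs of sign vectors give
\begin{equation}\label{eq:cut}
\|A/\rho-G_n\|_\square\le C\Delta^{-1/2}\quad\text{in expectation, and with probability at least }1-e^{-n}.
\end{equation}

We also use Theorem 2.1 of \cite{LLV}. Consider a graph with independent edges of probability at most $\Delta/n$. With probability at least $1-1/n$, if the edges at any $10n/\Delta$ or fewer nodes are deleted and the remaining degrees are at most $\Delta'$, then the adjacency matrix is within $C(\sqrt\Delta+\sqrt{\Delta'})$ of the original mean in operator norm. If $m=\lceil n/\Delta\rceil$ given nodes all have degree above $20\Delta$, they meet at least $10\Delta m$ edges, which has probability at most $e^{-10n}$ by Chernoff's bound. A union bound then yields
\begin{equation}\label{eq:llv}
\|\hat P-G_n/n\|_\op\le C\Delta^{-1/2}\quad\text{with probability at least }1-2/n.
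\end{equation}

Finally, under independent $A_e\sim{\rm Bernoulli}(p_e)$, the products of distinct variables $\chi_e=(A_e-p_e)/\sqrt{p_e(1-p_e)}$ are orthonormal. The product law with means $p'_e$ has density
\begin{equation}\label{eq:density}
\prod_e(1+\beta_e\chi_e),\qquad\beta_e=\frac{p'_e-p_e}{\sqrt{p_e(1-p_e)}}.
\end{equation}

\section{Proofs for the general bound}
\begin{proof}[Proof of Lemma \ref{lem:partition}]
Let $r(u)$ be the least element of $\{1,2,4,\dots\}$ with $kr^2\ge\sum_j\phi_j(u)^2$. Then $\E r^2\le5$, and $r$ takes at most $2+\log_2M$ values. Using the extra coordinate, round each $b_j\phi_j/(\epsilon r)$ to an adjacent integer $m_j$, independently and without bias. The classes are the level sets of $(r,m_1,\dots,m_k)$.

Given $u$, the errors $b_j\phi_j-\epsilon rm_j$ are independent and centered, with variance at most $\epsilon^2r^2/4$. Since $\Pi$ is an orthogonal projection, the squared norm in the claim is at most $\frac54\epsilon^2\|\theta\|^2$.

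To count the classes, put $w_j=2b_j/\epsilon$. Then $|m_j|/w_j\le1+|\phi_j|/r$, so $\sum_j|m_j|/w_j\le2k$. The number of such integer vectors is at most
\[
e^{2k}\prod_j\sum_{m\in\mathbb Z}e^{-|m|/w_j}\le\prod_j3e^2w_j\le\mathcal N(b,\epsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nodes}]
Take $b_j=|\lambda_j|$ in the first part and $b_j=|\lambda_j|^{1/2}$ in the second. Apply Lemma \ref{lem:partition} to the indices with $b_j>\epsilon$, using the trivial partition if there are none. By \eqref{eq:bessel} we can take $M=\epsilon^{-4}$. Hence the number $m$ of classes satisfies $m/n\le C\epsilon^4$. Enlarging $\Omega$ changes none of the distances.

In the first part, the operator $T$ of $G$ satisfies $\|(I-\Pi)T\|_\op\le3\epsilon$ and $\|(I-\Pi)T\|_{\rm HS}\le2\Psi_1(\lambda,\epsilon)$. Let $\bar G$ be the step graphon of $\Pi T\Pi$. Since $T-\Pi T\Pi=(I-\Pi)T+\Pi T(I-\Pi)$, the kernel $F=G-\bar G$ satisfies
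\[
\|F\|_\square\le6\epsilon,\qquad\|F\|_2\le4\Psi_1(\lambda,\epsilon).
\]
These bounds pass to $F_n$, by \eqref{eq:first} and by $\E\|F_n\|_2^2\le\|F\|_2^2$. Let $\zeta$ be the total variation error of the empirical class frequencies, so that $\E\zeta\le\sqrt{m/n}\le C\epsilon^2$. Coupling the class labels gives
\[
\delta_\square(\bar G_n,\bar G)^2\le\delta_2(\bar G_n,\bar G)^2\le2\zeta+1/n.
\]
The triangle inequality proves the first part.

In the second part, $\E\|z-\Pi z\|^2\le4\Psi_{1/2}(\lambda,\epsilon^2)^2$. Let $\Pi z$ take the value $\bar z_l$ on a class of mass $p_l$. The expected $W_1$ error of its empirical measure is at most $\sum_l\|\bar z_l\|\sqrt{p_l/n}\le\sqrt{\Lambda m/n}$. The triangle inequality again concludes.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $P,P'$ be symmetric matrices with $\|P'-P\|_\op\le\eta_0/2$, and let $y$ be the spectrum of $P$. Then $\|f_s(P')-P_+^s\|_F\le C\Psi_s(y,\eta_0)$ for $s\in\{1/2,1\}$.
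\end{lemma}
\begin{proof}
Let $x$ be the spectrum of $P'$, and $w_{ab}$ the squared inner product of the eigenvectors for $x_a$ and $y_b$. The matrix $w$ is doubly stochastic, and
\[
\|f_s(P')-P_+^s\|_F^2=\sum_{a,b}\big(f_s(x_a)-(y_b)_+^s\big)^2w_{ab}.
\]
Applying $P'-P$ to an eigenvector shows that every row and column sum of $(x_a-y_b)^2w_{ab}$ is at most $\eta_0^2/4$.

If $x_a>\eta_0$, then $|x_a^s-(y_b)_+^s|\le\eta_0^{s-1}|x_a-y_b|$, so row $a$ contributes at most $\eta_0^{2s}$. By Weyl's inequality there are at most $\#\{b:y_b>\eta_0/2\}$ such rows. In the other rows $f_s(x_a)=0$. There, a column with $y_b\le2\eta_0$ contributes at most $(y_b)_+^{2s}$. A column with $y_b>2\eta_0$ has $y_b-x_a\ge y_b/2$, and contributes at most $y_b^{2s}(\eta_0/y_b)^2\le\eta_0^{2s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edges}]
The first claim is \eqref{eq:cut}. Let $h=n^{-1/24}$, and let $D$ be the diagonal matrix of the eigenvalues with $|\lambda_j|>h^4$. There are at most $h^{-8}\le n$ of them. Let $\Phi$ have entries $\phi_j(U_i)/\sqrt n$ for these $j$. By \eqref{eq:bessel},
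\[
\E\|\Phi^T\Phi-I\|_F^2\le\frac{h^{-16}}n=h^8,\qquad
\E\|G_n/n-\Phi D\Phi^T\|_F^2\le\Lambda h^4+\frac{h^{-8}}n,
\]
where the last term accounts for the diagonal. Outside an event of probability $C_\Lambda h^2$, both norms are at most $h$ and \eqref{eq:llv} holds. Both losses are at most $C_\Lambda h^{-1/2}$ in $L_2$, so by Cauchy--Schwarz the exceptional event would contribute $C_\Lambda h^{1/2}$. We sharpen this as follows. The loss $\delta_2$ is at most $1$, and $\delta_\ow\le2\eta_0^{-1/2}+n^{-1}\sum_i\|z_i\|$, where the last term has second moment at most $\Lambda$. The exceptional event therefore contributes at most $C_\Lambda h$.

On the good event, the polar factor $V$ of $\Phi$ has orthonormal columns and $\|V-\Phi\|_F\le h$. So $P=VDV^T$ satisfies $\|P-G_n/n\|_F\le4h$, and $\|\hat P-P\|_\op\le\eta_0/2$ if $C_0$ is large. Lemma \ref{lem:matrix} with $s=1$, applied to $\pm\hat P$ and $\pm P$, gives the bound for $\tilde G$.

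By Weyl's inequality, the second moment of the embedding is at most $2\sum_{|\lambda_j|>\eta_0/2}|\lambda_j|\le4/\eta_0$, so $\tilde\mu$ is not replaced. By Lemma \ref{lem:matrix} with $s=1/2$, its points are within $C\Psi_{1/2}(\lambda,\eta_0)$, in root mean square, of the rows of $\sqrt n[P_+^{1/2},P_-^{1/2}]$. Up to an isometry of each component, these are the rows of $\sqrt nV|D|^{1/2}$. They are in turn within $h$ of the rows of $\sqrt n\Phi|D|^{1/2}$, which are the truncated $z_i$. The truncation has expected squared error $\sum_{|\lambda_j|\le h^4}|\lambda_j|\le\Psi_{1/2}(\lambda,\eta_0)^2$.
\end{proof}

\section{Proofs of the upper bounds for finite and infinite rank}\label{app:upper}
\begin{proof}[Proof of the upper bound in Theorem \ref{thm:finite}]
It is convenient to suppose that there are $2n$ nodes, split into halves $I_1,I_2$, with $\Delta=n\rho$. This changes $\psi_d$ by a bounded factor. We may assume $n$ is large, since $n\ge\Delta$. Regard $z$ as a vector in $\R^d$, with $D={\rm diag}(\lambda_j)$ and $J={\rm sign}(D)$. Then $\E zz^T=|D|\succeq\kappa I$, and $\|z\|^2\le1/\kappa$ by \eqref{eq:bessel}.

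\textit{Step 1: reference sets.} For $S\subseteq I_1$ let $v_S=n^{-1}\sum_{i\in S}z_i$. By \eqref{eq:cut} and Chebyshev's inequality, with probability at least $1-C/n$ we have $n^{-1}\sum_{i\in I_1}z_iz_i^T\succeq\kappa I/2$, and for all $S,S'\subseteq I_1$,
\begin{equation}\label{eq:blocks}
\Big|\frac1{\rho n^2}\sum_{i\in S,\,i'\in S'}A_{ii'}-v_S^TJv_{S'}\Big|\le C\Delta^{-1/2}.
\end{equation}
Our estimator will have bounded loss, so we work on this event. Choose disjoint $S_1,\dots,S_d\subseteq I_1$ to maximize the absolute determinant of the $d\times d$ matrix of edge counts between them. Let $M$ have rows $v_{S_k}^TJ$. We claim that $\|M^{-1}\|_\op\le C$.

Divide the ball of radius $\kappa^{-1/2}$ into $C$ cells of diameter at most $\sqrt\kappa/2$, and group the nodes of $I_1$ by the cell containing $z_i$. Let $p_l$ be the proportion of nodes in a nonempty group and $v_l$ its vector. The variance within a cell is at most $\kappa/4$, so for any unit vector $w$,
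\[
\frac\kappa4\le\sum_l\frac{\langle w,v_l\rangle^2}{p_l}\le\kappa^{-1/2}\sum_l|\langle w,v_l\rangle|.
\]
Thus $\sum_lv_lv_l^T\succeq cI$. By the Cauchy--Binet formula, some $d$ of the $v_l$ have determinant at least $c$ in absolute value. By \eqref{eq:blocks} and maximality, $(\det M)^2\ge c-C\Delta^{-1/2}$. As $M$ is bounded, the claim follows for $\Delta\ge\Delta_0$.

From now on we condition on the latent variables and edges within $I_1$. For $i\in I_2$, let $N_{ik}$ be the number of neighbors of $i$ in $S_k$, and let $\theta_i=Mz_i$. The pairs $(\theta_i,N_i)$ are i.i.d. Given $U_i$, the $N_{ik}$ are independent sums of independent Bernoulli variables, with means $\Delta\theta_{ik}$. Here $\theta_{ik}\ge0$ and $\sum_k\theta_{ik}\le1$. Let $\nu$ be the law of $\theta_i$.

\textit{Step 2: deconvolution.} For an integer $1\le\omega\le\sqrt n$, let $\mathcal F$ consist of the real $1$-Lipschitz trigonometric polynomials
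\[
f(\theta)=\sum_{\xi\in\mathbb Z^d,\ 0<\|\xi\|_\infty\le\omega}f_\xi e^{\ii\langle\xi,\theta\rangle}.
\]
Parseval's identity and Bernstein's inequality for trigonometric polynomials give
\begin{equation}\label{eq:trig}
\sum_\xi\|\xi\|^2|f_\xi|^2\le1,\qquad\|\partial^af\|_\infty\le\omega^{|a|-1}\quad(|a|\ge1).
\end{equation}
A $1$-Lipschitz function on $[0,1]^d$ extends to the torus of side $2\pi$. Convolving with a product Jackson kernel preserves its Lipschitz constant and changes it by at most $C/\omega$. Hence $W_1(\nu,\nu')\le\sup_{\mathcal F}|\nu f-\nu'f|+C/\omega$ for laws on $[0,1]^d$.

For $L\in\{6\omega,\infty\}$, define
\[
Y_{i\xi}=\prod_{k=1}^d\ \sum_{0\le r\le L}\binom{N_{ik}}r\Big(\frac{\ii\xi_k}\Delta\Big)^r,\qquad
\hat\ell(f)=\frac1n\sum_{i\in I_2}\sum_\xi f_\xi Y_{i\xi}.
\]
Let $\hat\nu$ minimize $\sup_{\mathcal F}|\hat\ell(f)-\hat\nu f|$ over laws on $[0,1]^d$. Then
\[
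W_1(\hat\nu,\nu)\le2\sup_{\mathcal F}|\hat\ell(f)-\nu f|+C/\omega.
\]

We first bound the bias for $L=\infty$. Put $w_{i'}=G(U_i,U_{i'})/n\in[0,1/n]$ and $g(x)=(1+x)e^{-x}$. Then
\[
\E(Y_{i\xi}\mid U_i)=\prod_k\prod_{i'\in S_k}(1+\ii\xi_kw_{i'})
=e^{\ii\langle\xi,\theta_i\rangle}\prod_k\prod_{i'\in S_k}g(\ii\xi_kw_{i'}).
\]
So $\sum_\xi f_\xi\E(Y_{i\xi}\mid U_i)$ is the value at $\theta_i$ of $\prod_k\prod_{i'\in S_k}g(w_{i'}\partial_k)f$. Replacing the Taylor coefficients of $g$ by their absolute values gives a series bounded by $1+x^2$ on $[0,1]$. There are at most $n$ factors, so by \eqref{eq:trig} this value differs from $f(\theta_i)$ by at most
\[
\omega^{-1}\big[(1+\omega^2/n^2)^n-1\big]\le2/\omega.
\]
For $L=6\omega$, use $\E[\binom{N_{ik}}r\mid U_i]\le\Delta^r/r!$. Truncation changes the conditional mean of each of the $d$ factors by at most $\sum_{r>L}\omega^r/r!\le2^{-L}$, and the untruncated means have modulus at most $2$. The additional bias is at most $C\omega^d2^{-L}\le C/\omega$.

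For the random error, let $V_*=\max_\xi\E|Y_{i\xi}|^2$. By \eqref{eq:trig}, Cauchy--Schwarz and $d\ge3$,
\[
\E\sup_{\mathcal F}|\hat\ell(f)-\E\hat\ell(f)|\le\Big(\sum_\xi\frac{V_*}{n\|\xi\|^2}\Big)^{1/2}\le\frac C\omega\Big(\frac{\omega^dV_*}n\Big)^{1/2}.
\]
Thus $\E W_1(\hat\nu,\nu)\le C/\omega$ provided that $\omega^dV_*\le Cn$. For $L=\infty$ we have $|Y_{i\xi}|^2=\prod_k(1+\xi_k^2/\Delta^2)^{N_{ik}}$, so $V_*\le e^{\omega^2/\Delta}$.

Case 1: $\Delta\ge n^{2/d}$. Take $L=\infty$ and $\omega=\lfloor n^{1/d}\rfloor$. Then $V_*\le e$.

Case 2: $\log n<\Delta<n^{2/d}$. Put $y=\log(en\Delta^{-d/2})$, and take $L=\infty$ and $\omega=\lfloor\sqrt{\Delta y/2}\rfloor$. Then $\omega^dV_*\le\Delta^{d/2}y^{d/2}e^{y/2}\le Cn$.

Case 3: $\Delta\le\log n$. Put $y=\log(e\Delta^{-1}\log n)$, and take $\omega=\lfloor\log n/(48dy)\rfloor$ and $L=6\omega$. By the binomial theorem,
\[
\sum_{r\le L}\binom Nr(\omega/\Delta)^r\le(1+12\omega/\Delta)^L(13/12)^N\le e^{yL}(13/12)^N.
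\]
Hence $V_*\le e^{2dyL}e^{\Delta/4}\le n^{1/2}$.

In all cases $\omega\asymp1/\psi_d$, and the required conditions hold.

\textit{Step 3: undoing $M$.} For distinct $i,i'\in I_2$, define
\[
\Sigma=\E\theta_i\theta_i^T=M|D|M^T,\qquad H=\E\big[G(U_i,U_{i'})\theta_i\theta_{i'}^T\big]=M|D|J|D|M^T.
\]
With sums over $I_2$, estimate these by
\[
\hat\Sigma=\frac1{n\Delta^2}\sum_i\big(N_iN_i^T-{\rm diag}(N_i)\big),\qquad
\hat H=\frac1{n(n-1)\rho\Delta^2}\sum_{i\ne i'}A_{ii'}N_iN_{i'}^T.
\]
The first has entrywise bias at most $1/n$, and the second is unbiased. Given $U_i$, the vector $N_i/\Delta$ has bounded fourth moments. Terms on disjoint sets of nodes are independent, and distinct edges are conditionally independent. So the variances are at most $C/n+C/(n^2\rho)\le C/n$.

The matrix $O=\Sigma^{-1/2}M|D|^{1/2}$ is orthogonal, and $K=\Sigma^{-1/2}H\Sigma^{-1/2}$ equals $ODO^T$. Define
\[
\Gamma\theta=\big(K_+^{1/2}\Sigma^{-1/2}\theta,\ K_-^{1/2}\Sigma^{-1/2}\theta\big).
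\]
Then $\Gamma Mz=(Oz^+,Oz^-)$, where $z^\pm$ retains the coordinates with $\pm\lambda_j>0$. Therefore $\delta_\ow(\Gamma_\#\nu,\mu_G)=0$.

The map $(\Sigma,H)\mapsto\Gamma$ is smooth on the open set where $\Sigma\succ0$ and $H$ is invertible. By Step 1, the true pair lies in a compact subset that depends only on $(d,\kappa)$. Let $\hat\Gamma$ be the plug-in estimate, set to zero if it is undefined or its norm exceeds a large constant. Then $\E\|\hat\Gamma-\Gamma\|_\op\le Cn^{-1/2}$, and
\[
\E\delta_\ow(\hat\Gamma_\#\hat\nu,\mu_G)\le C/\omega+Cn^{-1/2}\le C\psi_d.
\]
The bound in cut distance follows from \eqref{eq:lei}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:infinite}]
Regularity gives $\sum_j\tau_j\le1+B$ and $\tau_j\ge B^{1-j}$. The definition of $\varepsilon_n$ then gives $\varepsilon_n\ge B^{-k}n^{-1/k}$ for every $k$. In particular,
\begin{equation}\label{eq:slow}
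\varepsilon_n\ge\varepsilon_{n^2}\ge cn^{-1/24}.
\end{equation}
Since $\Psi_s(\tau,C\eta)\le C\Psi_s(\tau,\eta)$ for $C\ge1$, and by \eqref{eq:Psi}, the bounds in Theorem \ref{thm:edges} are at most a constant times the claimed rates.

For the node error, let $s\in\{1,1/2\}$, $b=\tau^s$, and $\epsilon=46B^5(\varepsilon_{n^{1/s}})^s$. If $\epsilon\ge1$, the claimed rate is of constant order and the bound is trivial. Otherwise let $k=\#\{j:b_j>\epsilon\}$. Then $\epsilon\ge b_{k+1}\ge B^{-k}$, so
\[
\mathcal N(|\lambda|^s,\epsilon)\le\mathcal N(b,\epsilon)\le B^{-5k}n\le\epsilon^5n.
\]
Theorem \ref{thm:nodes} applies, and the triangle inequality finishes the proof.
\end{proof}

\section{Proofs of the lower bounds}
All lower bounds use one family. Let $a_0=1/2$, and let $a_1,\dots,a_k>0$ have sum at most $1/16$. For a law $\nu$ on $[1/2,1]^{k+1}$, draw $t\sim\nu$ and independent uniform signs $\sigma_j$. Put $x_0=t_0$ and $x_j=\sigma_jt_j$ for $j\ge1$, and define
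\[
G_\nu(x,y)=\sum_{j=0}^ka_jx_jy_j\in[1/16,9/16].
\]
The functions $x_j$ are orthogonal. The eigenvalues are $a_j\E t_j^2\in[a_j/4,a_j]$, and the latent position is $(\sqrt{a_j}x_j)_j$.

For positive weights $b_1,\dots,b_k$, define
\[
\sep_b(\nu,\nu')=\inf_\Xi\ \E_\nu\min_{x'}\frac1k\sum_{j=1}^k|b_jx_j-(\Xi x')_j|.
\]
Here $x'$ ranges over the support of $x$ under $\nu'$, and $\Xi$ over $k\times(k+1)$ matrices with entries in $[-2,2]$.

\begin{lemma}\label{lem:sep}
The distances between the models $G_\nu$ and $G_{\nu'}$ satisfy
\[
\delta_\square\ge\tfrac14\sep_a,\qquad\delta_2\ge\tfrac14\sqrt k\,\sep_a,\qquad\delta_\ow\ge\sqrt k\,\sep_{\sqrt a}.
\]
If $a_j=20^{-j}$ for $j\ge1$ and $\nu,\nu'$ have the same mean, then also $W_1(\nu,\nu')\le C_k\delta_\square$.
\end{lemma}
\begin{proof}
Fix a coupling of $x,x'$, let $T,T'$ be the two operators on it, and let $\zeta=\|G_\nu-G_{\nu'}\|_\square$. Then
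\begin{equation}\label{eq:TT}
(T-T')x_j=(\E t_j^2)\,a_jx_j-\sum_la_l\langle x_j,x'_l\rangle x'_l.
\end{equation}
Each of these functions has $L_1$ norm at most $\zeta$. By Bessel's inequality, their squared $L_2$ norms sum to at most $\|G_\nu-G_{\nu'}\|_2^2$. Dividing by $\E t_j^2\ge1/4$ gives the first two bounds. For the third, the coordinates of an orthogonal image of $z'$ are linear in $x'$ with coefficients in $[-1,1]$, and $\|v\|\ge\|v\|_1/\sqrt k$ on $\R^k$.

For the last claim, the intervals $[a_j/4,a_j]$ are disjoint. The quantity $\langle x_j,(T-T')x'_l\rangle$ is a difference of eigenvalues times $\langle x_j,x'_l\rangle$, so $|\langle x_j,x'_l\rangle|\le C_k\zeta$ for $j\ne l$. By \eqref{eq:TT}, $\E|x_j-\beta x'_j|\le C_k\zeta$ for some real $\beta$, and hence $\E\big|t_j-|\beta|t'_j\big|\le C_k\zeta$. Equality of the means gives $\big||\beta|-1\big|\le C_k\zeta$. Thus $\E|t_j-t'_j|\le C_k\zeta$ for $0\le j\le k$.
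\end{proof}

We also need a volume bound. Let $(t_1,\dots,t_k)$ be uniform on $[1/2,1]^k$, let $S\subset\R^k$ have at most $m2^k$ points, and put $r=\frac1{100}(b_1\cdots b_k/m)^{1/k}$. An $\ell_1$ ball of radius $kr$ has volume at most $(2er)^k$, so
\begin{equation}\label{eq:volume}
\mathbb P\Big(\min_{y\in S}\frac1k\sum_j\big|b_jt_j-|y_j|\big|\le r\Big)\le m\prod_j\frac{8er}{b_j}\le\frac14.
\end{equation}
This applies to $\sep_b$ because $|b_jx_j-y_j|\ge\big|b_jt_j-|y_j|\big|$.

\begin{lemma}\label{lem:KS}
Let $a_1=\dots=a_k=a$ with $q=6\Delta a^2\le1/4$, and let $t_0=1$. Let $t_1,\dots,t_k$ be independent and uniform on $[1/2,1]$ under $\nu$, and all equal to $\sqrt{7/12}$ under $\nu'$. Then the two laws of $A$ are within $kq^3/\sqrt n$ in total variation, while
\[
\delta_\square\ge ca,\qquad\delta_2\ge ca\sqrt k,\qquad\delta_\ow\ge c\sqrt{ak}.
\]
\end{lemma}
\begin{proof}
The separation follows from Lemma \ref{lem:sep} and \eqref{eq:volume} with $m=1$.

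Change the law of one coordinate $j$ at a time, conditioning on all other coordinates of all nodes. Use \eqref{eq:density}, with $p_e\in[7\rho/16,9\rho/16]$ the edge probabilities without coordinate $j$. For $e=\{i,i'\}$ we have $\beta_e=c_ex_{ij}x_{i'j}$, where $c_e^2\le6\rho a^2=q/n$. After averaging over coordinate $j$, the coefficient of $\prod_{e\in E}\chi_e$ for an edge set $E$ is
\[
\prod_{e\in E}c_e\prod_i\E x_j^{\deg_E(i)}.
\]
Both laws of $x_j$ are symmetric, bounded by $1$, and have variance $7/12$. So the two coefficients differ only if all degrees in $E$ are even and some degree is at least $4$. Such an $E$ is a union of edge-disjoint cycles, two of which share a node.

There are at most $n^l$ cycles of length $l$, and at most $n^{l-1}$ through a given node. Summing over the shared node, the two cycles, and the set of remaining cycles, the squared $L_2$ distance of the densities is at most
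\[
n\Big(\frac1n\sum_{l\ge3}q^l\Big)^2\exp\Big(\sum_{l\ge3}q^l\Big)\le\frac{4q^6}n.
\]
Each of the $k$ changes therefore costs at most $q^3/\sqrt n$ in total variation.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:finite}]
Let $k=d-1$. The last claim follows from Lemma \ref{lem:KS} with $a=2\kappa$ and the two-point method \cite[Chapter 2]{Tsybakov}.

For the rate, take $a_j=20^{-j}$ for $j\ge1$, so that every $G_\nu$ lies in $\mathcal G_{d,\kappa}$. For integers $m,L\ge1$, divide $[1/2,1]^d$ into $m^d$ cells of side $h=1/(2m)$. For $v\in\{0,1\}^{m^d}$, let $\nu_v$ give mass $m^{-d}$ to each cell. Within a cell it is either uniform or the product of $L$-point Gauss--Legendre rules, according to the corresponding bit. The two choices agree on polynomials of degree at most $L$.

In a cell, consider the distance to the union of its boundary and its $L^d$ quadrature nodes. This function vanishes under the quadrature rule, and has uniform mean at least $ch/L$ by a volume count. Any signed sum of these functions over cells is $1$-Lipschitz. By Lemma \ref{lem:sep} and \eqref{eq:lei}, both $\delta_\square$ and $\delta_\ow$ between the models $v,v'$ are at least
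\[
c\,\frac hL\cdot\frac{\|v-v'\|_1}{m^d}.
\]

Suppose that $v,v'$ differ in one cell. Change the latent law of one node at a time, conditioning on its signs and on the latent variables of all other nodes. Only the row of this node is affected, and only through a mixture component of weight $m^{-d}$. Apply \eqref{eq:density} to the row, with $p_e$ evaluated at the center of the cell. Each $\beta_e$ is affine in $t$, and $\sum_e\beta_e^2\le3\Delta h^2$ on the cell. All terms with at most $L$ factors have the same average under the two choices. If $u=9\Delta h^2/L\le1/2$, the two components are thus within total variation
\[
\Big[\sum_{r>L}\frac{(3\Delta h^2)^r}{r!}\Big]^{1/2}\le u^{L/2}.
\]
The two laws of $A$ are then within $nm^{-d}u^{L/2}$, and they are always within $nm^{-d}$. When either bound is at most $1/2$, Assouad's lemma \cite[Chapter 2]{Tsybakov} gives risk at least $ch/L$.

Case 1: $\Delta\ge n^{2/d}$. Take $L=1$ and $m=\lceil(2n)^{1/d}\rceil$.

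Case 2: $\log n<\Delta<n^{2/d}$. Put $y=\log(en\Delta^{-d/2})$, $L=\lceil C_1y\rceil$ and $m=\lceil3\sqrt{\Delta/L}\rceil$. Then $u\le1/4$, and $nm^{-d}2^{-L}\le e^yL^{d/2}2^{-L}\le1/2$ for large $C_1$. Since $L\le C\Delta$, we have $h/L\ge c(\Delta y)^{-1/2}$.

Case 3: $\Delta\le\log n$. Put $y=\log(e\Delta^{-1}\log n)$, $m=1$ and $L=\lceil10\log n/y\rceil$. Then $u\le\frac9{40}ye^{1-y}\le\frac12e^{-y/2}$, so $nu^{L/2}\le n^{-3/2}$.

In each case $h/L\ge c\psi_d(n,\Delta)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:infinite}]
Let $t_0=1$ and $c_1=1/(16(1+B))$. If $a_j\le c_1\tau_j$ for $j\ge1$, then $\sum_{j\ge1}a_j\le1/16$ and $a_j\le\tau_{j+1}$, so $G_\nu\in\mathcal G(\tau)$. By \eqref{eq:Psi}, it suffices to prove the bounds $c\eta$, $c\eta\sqrt{k(\eta)}$ and $c\sqrt{\eta k(\eta)}$ for the three losses, separately at each of the two levels $\eta$ in the theorem.

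\textit{The edge level $\eta=\Delta^{-1/2}$.} Apply Lemma \ref{lem:KS} with $k=k(\eta)$ and $a=c_1\eta$. Here $q=6c_1^2$ and $k\le(1+B)\sqrt n$, so the total variation is at most $1/16$. The two-point method gives all three bounds. Since $\Delta\le n$, this also proves the theorem for $n$ below any constant.

\textit{The node level.} Let $s=1$ for $\delta_\square,\delta_2$, and $s=1/2$ for $\delta_\ow$. Put $\eta=\varepsilon_{n^{1/s}}$, $k=k(\eta)$, $a_j=c_1\tau_j$, $b_j=a_j^s$ and $m=2n$. Since $\prod_{j\le k}(\tau_j/\eta)^s=n$, the radius in \eqref{eq:volume} satisfies $r\ge c\eta^s$.

Let $\nu$ be uniform on $m$ independent uniform points of $\{1\}\times[1/2,1]^k$, and generate $A$ from $G_\nu$. At least $n$ atoms are used by no node. Redraw the unused atoms to obtain $\nu'$. Then $(\nu,A)$ and $(\nu',A)$ have the same law. By the triangle inequality, the risk of any estimator is at least half the expected distance between the two models.

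Given $\nu'$ and the indices of the used atoms, the unused atoms of $\nu$ are independent and uniform. Fix $\Xi$, and let $S$ be the set of values of $\Xi x'$. By \eqref{eq:volume} and Hoeffding's inequality, at least $n/2$ of these atoms are farther than $r$ from $S$ in the sense of \eqref{eq:volume}, except with probability $e^{-n/8}$.

By \eqref{eq:slow}, both $k$ and $1/r$ are at most $Cn^{1/24}$. An entrywise $r/(2k+2)$-net of the matrices $\Xi$ therefore has log-cardinality $O(n^{1/12}\log n)$. For large $n$, a union bound gives $\sep_b(\nu,\nu')\ge r/8$ with probability at least $1/2$. Lemma \ref{lem:sep} completes the proof.
\end{proof}

\end{document}
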